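# How Many Linear Rankers Does It Take to Learn the Top of a List?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Perceptrons for learning to rank have cumulative loss $O(1/\gamma^2)$ when some linear ranker orders every list correctly with margin $\gamma$. But NDCG cut off at $k$ inspects only $k$ positions. We ask what a deterministic learner can achieve when the oracle ranker is perfect, with margin, on those positions alone. The answer depends on the number $\tau$ of documents below the cut-off that share the grade of the $k$th best document. For $\tau=0$ nothing changes. For every $\tau\ge1$, the best algorithm that predicts with one weight vector has loss $(\tau+1)^{\Theta(1/\gamma^2)}$, whatever its update rule. An algorithm that combines the scores of $K$ linear rankers in any way has loss at least of order $k^{-1}\gamma^{-2}\exp(\Omega(1/(K\gamma^2)))$. For lists of fixed length, order $1/\gamma^2$ rankers are necessary and sufficient to recover the perceptron rate. We also determine the minimax loss over all deterministic algorithms: it is $\Theta\big(\gamma^{-2}(1+\frac{\tau}{k}\log(\tau+2))\big)$ whenever $\log(\tau+2)\le\gamma^{-2}$.

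## 1 Introduction

Chaudhuri and Tewari (2015) extended Novikoff's theorem to learning to rank. If a linear ranker separates all pairs of differently graded documents with margin $\gamma$, the minimax cumulative NDCG loss of deterministic algorithms is $\Theta(1/\gamma^2)$, and a perceptron attains it. They also gave a perceptron for $\mathrm{NDCG}_k$ whose bound depends on the cut-off $k$ and not on the list length $m$.

This raises a question about the oracle. If the learner is judged only on the top $k$ positions, is it enough for the oracle to be right there? Such an oracle may find ten of thirty relevant documents and score the other twenty arbitrarily. The learner sees all the grades, but is not told which ten documents the oracle found.

The loss remains finite under this assumption, but one weight vector no longer learns at a reasonable rate. Our contributions are the following.

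- We give a deterministic algorithm with cumulative loss $O\big(\gamma^{-2}(1+\frac\tau k\log(\tau+2))\big)$ for arbitrary graded relevance. It consults $O(m(\tau+1)/\gamma^2)$ linear rankers per query, in any dimension (Theorem 6).
- We prove a matching lower bound for all deterministic algorithms, including the logarithm, unless $\tau$ is exponential in $1/\gamma^2$ (Theorem 7).
- We show that the optimal loss of algorithms that sort by one weight vector is $(\tau+1)^{\Theta(1/\gamma^2)}$ for $\tau\ge1$ (Theorem 8). A single tie across the cut-off thus makes the loss exponential.
- We prove a lower bound for every number $K$ of rankers (Theorem 9). For fixed list length, it shows that the number used in Theorem 6 has the optimal order (Corollary 10).

Section 2 fixes notation and Section 3 reviews the perceptron argument. Section 4 introduces the margin condition. Sections 5 and 6 contain the algorithm and the minimax bounds, and Section 7 discusses related work.

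## 2 Problem Definition

A query is a matrix $X\in\mathbb R^{m\times d}$ whose rows $x_1,\dots,x_m$ represent documents. We normalize so that $\|x_i\|\le1$, where $\|\cdot\|$ is the Euclidean norm. A relevance vector $R$ gives each document a non-negative integer grade. The sorted grades are $R_{(1)}\ge\dots\ge R_{(m)}$.

A ranking $\pi$ puts document $\pi(p)$ at position $p$. Its $\mathrm{NDCG}_k$ loss is

$$
\ell(\pi,R)=1-\frac{\sum_{p\le k}G(R_{\pi(p)})D(p)}{\sum_{p\le k}G(R_{(p)})D(p)},\qquad G(r)=2^r-1,\quad D(p)=\frac1{\log_2(p+1)},
$$

with $\ell=0$ when $R=0$. Position $p$ is *correct* if $R_{\pi(p)}=R_{(p)}$. Scores are sorted in decreasing order, with ties broken by index.

In round $t$ the learner ranks the documents of $X_t$ and then observes all of $(X_t,R_t)$. We compare three classes of deterministic learners. None is limited in memory or running time.

- A **perceptron-like** learner chooses $w_t\in\mathbb R^d$ from the past rounds and sorts $X_tw_t$.
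- A learner of **width $K$** chooses $w_{t,1},\dots,w_{t,K}$ from the past rounds. Its ranking is any function of the past and the score vectors $X_tw_{t,1},\dots,X_tw_{t,K}$.
- An **unrestricted** learner may use any function of the past and $X_t$.

Both ranking perceptrons of Chaudhuri and Tewari belong to the first class. So does online gradient descent with linear scores on any surrogate, convex or not.

## 3 Perceptron for Fully Separable Lists

We use the argument of Novikoff (1962) in the following form. Throughout, $M=6/\gamma^2$.

**Lemma 1.** *Let $w$ be obtained from $0$ by $g$ steps $w\leftarrow w+x_i-x_j$, each taken when $w\cdot(x_i-x_j)<1$. Then $\|w\|^2\le6g$. If some $w_\star$ with $\|w_\star\|\le1$ satisfies $w_\star\cdot(x_i-x_j)\ge\gamma$ at every step, then $g\le M$.*

*Proof.* Each step adds at most $2+4$ to $\|w\|^2$. Under the second hypothesis, $g\gamma\le w_\star\cdot w\le\sqrt{6g}$. ∎

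When the oracle separates the whole list, any misordered pair can serve as the next step. Under our weaker assumption, the learner cannot tell which pairs the oracle separates.

## 4 A Margin Condition for the Top of the List

A set $W$ of documents is *ideal* if $R_i\ge R_j$ for all $i\in W$ and $j\notin W$.

**Definition.** A vector $w$ has *top-$h$ margin $\gamma$* on $(X,R)$ if some ideal set $W$ of size $h$ satisfies

$$
w\cdot(x_i-x_j)\ge\gamma\qquad\text{for all } i\in W \text{ and all } j \text{ with } R_j<R_i. \tag{1}
$$

For $h=m$ this is the margin condition of Chaudhuri and Tewari. For binary grades with at least $h$ relevant documents, it is the weak $(h,\gamma)$-margin of Kar, Narasimhan and Jain (2015). Part (a) of the next lemma shows that for $h=k$ it means exactly that $w$ has zero $\mathrm{NDCG}_k$ loss, robustly.

**Lemma 2.**

*(a) A vector $w$ has top-$h$ margin $\gamma$ if and only if sorting any $s$ with $\|s-Xw\|_\infty<\gamma/2$ makes the first $h$ positions correct.*

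*(b) If the first incorrect position of $\pi$ is $p\le k$, then $\ell(\pi,R)\le(k-p+1)/k$.*

*(c) Let $R$ be binary with at least $k$ relevant documents. If $\pi$ has an irrelevant document in its top $k$, then $\ell(\pi,R)\ge1/(3k)$.*

The proof is in Appendix A.

**Ties across the cut-off.** Define the *overflow* of $R$ by

$$
\tau(R)=\#\{p>k:\ R_{(p)}=R_{(k)}>0\}.
$$

It is at most $m-k$. For binary grades with $r$ relevant documents, it equals $\max(r-k,0)$.

A sequence is *$(k,\tau,\gamma)$-separable* if $\tau(R_t)\le\tau$ for all $t$, and one vector $w_\star$ with $\|w_\star\|\le1$ has top-$k$ margin $\gamma$ in every round. We write $W_t$ for an ideal set certifying (1) in round $t$.

Let $V_{\rm per}$, $V_K$ and $V_\infty$ be the minimax cumulative losses of the three classes on such sequences, with the supremum taken over the dimension. Clearly $V_{\rm per}\ge V_K\ge V_\infty$.

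Although $W_t$ is hidden, the learner can list a few updates among which some must be valid.

**Lemma 3.** *Let $h\le k$ and $\tau(R)\le\tau$, and suppose $w$ does not have top-$h$ margin $1$ on $(X,R)$. From $w,X,R$ one can find a document $j$ and a nonempty set $C$ of documents such that:*

1. *$R_i>R_j$ and $w\cdot(x_i-x_j)<1$ for every $i\in C$;*
2. *every ideal set of size $k$ contains at least $|C|/B_h$ elements of $C$, where $B_h=1+\tau/(k-h+1)$;*
3. *$|C|\le\tau+1$ if $h=k$.*

*Proof.* Order the documents by decreasing grade, and within a grade by decreasing score under $w$. The first $h$ form an ideal set $A$. By hypothesis there are $i_0\in A$ and $j$ with $R_j<R_{i_0}$ and $w\cdot(x_{i_0}-x_j)<1$. Put $r=R_{i_0}>0$ and

$$
C=\{i_0\}\cup\{i\notin A: R_i=r\}.
$$

No member of $C$ outscores $i_0$, which gives the first claim.

If $r>R_{(k)}$, every ideal set of size $k$ contains all documents of grade $r$, and hence contains $C$. In this case $C=\{i_0\}$ when $h=k$.

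Otherwise $r=R_{(k)}$. There are $k+\tau(R)$ documents of grade at least $r$, and $A$ contains all those of grade above $r$. Hence $|C|=k-h+1+\tau(R)$. An ideal set of size $k$ omits exactly $\tau(R)$ documents of grade $r$, so it contains at least $k-h+1$ members of $C$. The last two claims follow. ∎

For $\tau=0$ and $h=k$, the set $C$ is a singleton contained in $W_t$. Lemma 1 then gives $V_{\rm per}\le M$.

## 5 An Algorithm Based on Pools of Perceptrons

**Informal description.** We follow all the updates offered by Lemma 3, keeping the resulting perceptrons in a weighted pool. Splitting weighted copies of a learner in this way goes back to Auer and Long (1999). The members vote on a ranking. One pool fills most positions and learns quickly. A second pool handles the last $2\tau$ positions, where learning is slower but errors cost less. To bound the width, members vote through their projections on the principal directions of their pool.

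**Pools.** A *pool of depth $h$* starts with the vector $0$, of weight $1$ and generation $0$. A member is *unsafe* in round $t$ if it lacks top-$h$ margin $1$ on $(X_t,R_t)$.

After the round, each unsafe member $w$ is replaced by its children $w+x_i-x_j$, $i\in C$, from Lemma 3. Each child belongs to the next generation and receives a fraction $1/(2|C|)$ of its parent's weight. Members of generation above $M$ are deleted.

**Votes.** Given a distribution over rankings, let $F_j(a)$ be the probability that document $j$ lies in the first $a$ positions. Put

$$
a_j=\min\{a\le h:F_j(a)>1/2\},
$$

with $a_j=\infty$ if there is no such $a$. The *vote order of depth $h$* sorts documents by increasing $a_j$, then by decreasing $F_j(h)$, then by index. This is a truncated form of median rank aggregation (Fagin, Kumar and Sivakumar, 2003).

> **Algorithm 1.** Set $L=\lceil288\,m(\tau+1)M\rceil$. Keep a *fine* pool of depth $k$. If $k>2\tau$, also keep a *coarse* pool of depth $k-\tau$. In round $t$:
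>
> 1. For each pool, compute $\Sigma=\mathbb E[ww^\top]$ under its normalized weights. Let $P$ project onto the top $L$ eigenvectors of $\Sigma$, with $P=I$ if $d\le L$.
> 2. Each member $w$ votes, with its weight, for the ranking that sorts $X_tPw$. Form each pool's vote order at that pool's depth.
> 3. Fill the positions $p\le k-2\tau$ from the coarse order. Append the remaining documents in the fine order.
> 4. Observe $(X_t,R_t)$ and update the pools.

Each $X_tPw$ is a known linear combination of the scores of the selected eigenvectors. The algorithm therefore has width $2L$.

### 5.1 Bound on Cumulative Loss

We first bound how often a pool can be unsafe. Let $\rho_t$ be the fraction of its weight that is unsafe in round $t$.

**Lemma 4.** *On a $(k,\tau,\gamma)$-separable sequence, a pool of depth $h\le k$ is never empty, and*

$$\sum_t\rho_t\le2M\ln(2B_h).$$

*Proof.* Call a member *good* if every update in its ancestry used a document $i\in W_t$. By Lemma 1, good members have generation at most $M$, so they are never deleted.

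By Lemma 3, the good children of a good member together inherit at least a fraction $1/(2B_h)$ of its weight. Hence

$$
\sum_{w\text{ good}}\text{weight}(w)\,(2B_h)^{\text{generation}(w)}
$$

never decreases. It starts at $1$, so the total weight is always at least $(2B_h)^{-M}$.

Round $t$ multiplies the total weight by at most $1-\rho_t/2\le e^{-\rho_t/2}$. Comparing the two bounds proves the lemma. ∎

Next we show that an error of the vote implies errors by many voters.

**Lemma 5.** *Let $h\le k$ and $\tau(R)\le\tau$. Let $\hat\rho$ be the probability that a voter has an incorrect position among its first $h$. Suppose the first incorrect position of $\pi$ is $p\le h$, and $\pi(p)$ is the earliest document in the vote order apart from $\pi(1),\dots,\pi(p-1)$. Then*

$$
\hat\rho\ge\frac{h-p+1}{2(k+\tau-p+1)}.
$$

*Proof.* The right side is at most $1/2$, so assume $\hat\rho<1/2$. Call a voter *accurate* if its first $h$ positions are correct.

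Put $j=\pi(p)$ and $U=\{i:R_i\ge R_{(p)}\}$. Since the earlier positions are correct, $R_j<R_{(p)}$. Thus $j\notin U$, $R_{(p)}>0$, and $p\le|U|\le k+\tau$. The set $U'=U\setminus\{\pi(1),\dots,\pi(p-1)\}$ has $|U|-p+1\ge1$ members, and all of them follow $j$ in the vote order.

Suppose $|U|\le h$. Every accurate voter fills its first $|U|$ positions with $U$. Then $a_i\le|U|<a_j$ for $i\in U'$, a contradiction.

So $|U|>h$, and every accurate voter draws its first $h$ documents from $U$. It follows that $F_j(h)\le\hat\rho$ and $a_j=\infty$. By the definition of the order, $F_i(h)\le\hat\rho$ for all $i\in U'$. Each accurate voter has at least $h-p+1$ members of $U'$ in its top $h$. Therefore

$$
\tfrac12(h-p+1)\le\sum_{i\in U'}F_i(h)\le\hat\rho\,(k+\tau-p+1).\qquad∎
$$

**Theorem 6.** *Algorithm 1 has width $2\lceil1728\,m(\tau+1)/\gamma^2\rceil$. On every $(k,\tau,\gamma)$-separable sequence,*

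$$
\sum_t\ell(\pi_t,R_t)\le\frac1{\gamma^2}\Big(200+96\,\frac\tau k\ln(2\tau+2)\Big).
$$

*Proof.* **Effect of the projection.** Fix a pool and a round. Lemma 1 gives $\operatorname{tr}\Sigma\le6M$, so every discarded eigenvalue is at most $6M/L$. Hence $\mathbb E[((w-Pw)\cdot x_i)^2]\le6M/L$ for each document. Markov's inequality and a union bound give

$$
\Pr\big(\|X_t(w-Pw)\|_\infty\ge\tfrac12\big)\le\frac{24mM}{L}\le\varepsilon:=\frac1{12(\tau+1)}.
$$

By Lemma 2(a), every safe member outside this event casts an accurate vote. Thus $\rho_t\ge\hat\rho_t-\varepsilon$.

Now consider a round with positive loss, and let $p\le k$ be its first incorrect position.

**Case $p\le k-2\tau$.** Apply Lemma 5 to the coarse pool. With $n=k-\tau-p+1>\tau$,

$$
\hat\rho_t\ge\frac{n}{2(n+2\tau)}\ge\frac16.
$$

So $\rho_t\ge1/12$, and the loss is at most $12\rho_t$. Since $B_{k-\tau}\le2$, Lemma 4 bounds the total over these rounds by $24M\ln4\le200/\gamma^2$.

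**Case $p>k-2\tau$.** Apply Lemma 5 to the fine pool. With $n=k-p+1\in[1,2\tau]$,

$$
\hat\rho_t\ge\frac n{2(n+\tau)}\ge\max\Big\{6\varepsilon,\frac n{6\tau}\Big\}.
$$

So $\rho_t\ge\frac56\hat\rho_t\ge n/(8\tau)$. By Lemma 2(b), the loss is at most $n/k\le8\tau\rho_t/k$. Since $B_k=\tau+1$, the total over these rounds is at most $16M(\tau/k)\ln(2\tau+2)$. Adding the two totals completes the proof. ∎

**Dependence on the list length.** The loss bound involves neither $m$, nor $d$, nor the number of grades. It remains $O(1/\gamma^2)$ as long as $\tau\log(\tau+2)=O(k)$. The pools can be exponentially large, so this is a bound on loss and width, not on running time.

## 6 Minimax Bounds on Cumulative Loss

Throughout this section, $\gamma\le1/16$ and $m\ge k+\tau+1$. All constructions use binary grades and dimension $O((\tau+1)/\gamma^2)$. Vectors denoted $e$ or $f$, with subscripts, are orthonormal.

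Each adversary reacts to the learner and selects $w_\star$ at the end. Since the learner is deterministic, the transcript is a fixed separable sequence on which it suffers the stated loss.

### 6.1 Lower Bound for Unrestricted Algorithms

**Theorem 7.** *There is an absolute constant $c>0$ such that*

$$
V_\infty\ge\frac c{\gamma^2}\Big(1+\frac\tau k\min\{\ln(\tau+2),\gamma^{-2}\}\Big).
$$

The idea is to hide $N\approx\gamma^{-2}$ values, each among $q\approx\tau$ candidates. Eliminating candidates one at a time yields only about $Nq$ rounds. To gain the logarithm, the adversary runs several scenarios in parallel and keeps the one that the learner explored least. Recording the chosen scenario costs one nonzero coordinate of the oracle, and all $N$ values share that cost.

*Proof.* **The first term.** We adapt the lower bound of Chaudhuri and Tewari. For $l=1,\dots,\lfloor\gamma^{-2}\rfloor$, show $e_l$, $-e_l$ and $m-2$ zero vectors. Make exactly one of $\pm e_l$ relevant, choosing one that was not ranked first. The loss is at least $1-1/\log_23>1/3$, the overflow is $0$, and a vector $\gamma\sum_l\pm e_l$ serves as the oracle. Hence

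$$
V_\infty\ge\lfloor\gamma^{-2}\rfloor/3. \tag{2}
$$

**The lists.** For the second term, let $q$ be the power of two with $q\le\tau+2<2q$. Put

$$
N=\lfloor\gamma^{-2}/8\rfloor,\qquad J=\min\{\log_2q,N\}.
$$

Every list consists of $k-1$ copies of $e_0$, called *pads*, then $q$ *live* documents, then zero vectors.

Call the learner's highest-ranked live document its *pick*. The pick and the zero vectors are declared irrelevant, and everything else is relevant. There are $k+q-2\in[k,k+\tau]$ relevant documents. The highest-ranked document that is not a pad is irrelevant and lies in the top $k$. By Lemma 2(c), each round costs at least $1/(3k)$.

**The phases.** There are $J$ phases of $Nq/2$ rounds each. At the start of phase $\phi$, the adversary holds sets $S_1,\dots,S_N\subseteq[q]$, each of size $q_\phi=q/2^{\phi-1}\ge2$. Initially $S_l=[q]$.

Phase $\phi$ has $q/q_\phi$ *scenarios* $y$. Each has a pointer $l(y)\in[N]$, initially $1$. The $q$ live documents are

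$$
x_{y,z}=\frac{f_{\phi,y}+e_{l(y),z}}{\sqrt2},\qquad y\in[q/q_\phi],\quad z\in S_{l(y)}.
$$

When $x_{y,z}$ is picked, the value $z$ is *marked* for the pair $(y,l(y))$. After every $q_\phi/2$ picks in scenario $y$, its pointer advances cyclically by one.

At the end of the phase, some scenario $y_\phi$ has received at most $Nq_\phi/2$ picks. For each $l$, at most $q_\phi/2$ values are therefore marked for $(y_\phi,l)$. Replace $S_l$ by a subset of $q_\phi/2$ values not marked for $(y_\phi,l)$.

**The oracle.** After the last phase, choose $z_l\in S_l$ for each $l$, and put

$$
u=2e_0+\sqrt2\sum_{\phi\le J}f_{\phi,y_\phi}+\sqrt2\sum_{l\le N}e_{l,z_l}.
$$

Then $\|u\|^2=4+2J+2N\le8N\le\gamma^{-2}$. In phase $\phi$,

$$
u\cdot x_{y,z}=\mathbb 1[y=y_\phi]+\mathbb 1[z=z_{l(y)}].
$$

The sets $S_l$ only shrink, so in every round exactly one live document scores $2$. It is not the pick, because otherwise its value would have been marked and then discarded.

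This document and the pads form an ideal set of size $k$, all scoring $2$. Every irrelevant document scores at most $1$. Thus $w_\star=\gamma u$ has top-$k$ margin $\gamma$ in every round, and

$$
V_\infty\ge\frac{JNq}{6k}.
$$

Finally, $N\ge\gamma^{-2}/16$, $q>\tau/2$, and $\log_2q\ge\frac12\log_2(\tau+2)$. Combining this bound with (2) proves the theorem. ∎

### 6.2 Algorithms with One Weight Vector

**Theorem 8.** *For every $k\ge1$ and $\tau\ge1$,*

$$
(\tau+1)^{1/(1024\gamma^2)}-1\ \le\ V_{\rm per}\ \le\ 2(\tau+1)^{6/\gamma^2}.
$$

*Proof.* **Upper bound.** Keep a queue that initially contains $0$, and predict with its front vector. Whenever that vector lacks top-$k$ margin $1$, remove it and append its at most $\tau+1$ children from Lemma 3.

Generations are non-decreasing along the queue. The queue always contains a good vector, in the sense of the proof of Lemma 4, so only vectors of generation at most $M$ are ever used. There are at most $\sum_{g\le M}(\tau+1)^g\le2(\tau+1)^M$ of these, and every round with positive loss removes one.

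**Lower bound.** Put $q=\tau+1$ and $N=\lfloor\gamma^{-2}/64\rfloor-1\ge\gamma^{-2}/128$. The candidate oracles are $8\gamma u_z$, where

$$
u_z=e_0+\sum_{l\le N}e_{l,z_l},\qquad z\in[q]^N.
$$

Each candidate has norm at most $1$. Let $b=\frac78e_0$. The adversary inspects $w_t$ and plays one of two rounds.

*Type A: some $l$ has $w_t\cdot e_{l,a}\le w_t\cdot b$ for all $a\in[q]$.* The relevant documents are $e_{l,1},\dots,e_{l,q}$ and $k-1$ copies of $e_0$. The remaining documents are irrelevant copies of $b$, and they receive the smallest indices.

Only copies of $e_0$ can precede the first copy of $b$, so the loss is at least $1/(3k)$. The overflow is $\tau$. Every $u_z$ has top-$k$ margin $1/8$, using $e_{l,z_l}$ and the copies of $e_0$. Thus no candidate is excluded.

*Type B: every $l$ has a value $\hat z_l$ with $w_t\cdot e_{l,\hat z_l}>w_t\cdot b$.* Show one relevant document $b$ and $m-1$ irrelevant copies of

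$$
\bar x=\frac1N\sum_le_{l,\hat z_l}.
$$

The copies of $\bar x$ fill the top $k$, so the loss is $1$. The vector $u_z$ has top-$k$ margin $1/8$ unless $z$ agrees with $\hat z$ in more than $3N/4$ coordinates.

For uniform $z$, the number $A$ of agreements satisfies $\mathbb E\,q^A=(2-1/q)^N$. Also $2-1/q\le q^{5/8}$: check $q=2,3$ directly, and note that $q^{5/8}>2$ for $q\ge4$. Hence

$$
\Pr(A>3N/4)\le q^{5N/8-3N/4}=q^{-N/8}.
$$

Stop as soon as the cumulative loss reaches $q^{N/8}-1$. This happens after finitely many rounds, and the loss is then below $q^{N/8}$. So there were fewer than $q^{N/8}$ rounds of type B, and some candidate is consistent with every round. ∎

**Comparison with the SLAM bound for $\mathrm{NDCG}_k$.** The truncated SLAM surrogate of Chaudhuri and Tewari puts weight on $k$ documents, with equal grades ordered by score. For the surrogate to be convex in the comparator, this selection must be held fixed, and it is the learner's scores that fix it. Their zero-surrogate hypothesis therefore asks the comparator to separate the documents that the learner selected. Theorem 8 shows that the hypothesis cannot be relaxed to let the comparator select its own.

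### 6.3 Algorithms of Bounded Width

**Theorem 9.** *For every $K\ge1$ and $\tau\ge1$,*

$$
V_K\ge\frac1{10^5\,k\,\gamma^2}\exp\Big(\frac1{1024\,K\gamma^2}\Big).
$$

The adversary will show two relevant documents that none of the $K$ rankers can distinguish from zero. Each round excludes a few candidate oracles. A union bound would give the exponential factor but not the factor $\gamma^{-2}$, which Corollary 10 needs. To obtain both, we reweight the surviving candidates so that they remain sub-Gaussian.

*Proof.* Put $N=\lfloor\gamma^{-2}/16\rfloor-1\ge\gamma^{-2}/32$ and $\delta=2e^{-N/(32K)}$. It suffices to prove

$$
V_K\ge\frac N{3072\,k}\,e^{N/(32K)}. \tag{3}
$$

If $\delta>1/2$, this follows from (2). So assume $\delta\le1/2$.

Work in $\mathbb Re_0\oplus\mathbb R^N$. The candidate oracles are $4\gamma(e_0+z)$ for $z\in\{-1,1\}^N$, and each has norm at most $1$.

**One round.** Let $P$ be the orthogonal projection of $\mathbb R^N$ onto the span of the $\mathbb R^N$-components of the learner's $K$ vectors. For an index $l$ chosen below, put $x=e_l-Pe_l$. Then $\|x\|\le1$, and all $K$ rankers give $x$ score zero.

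The first $k-1$ documents are copies of $e_0$. The other $m-k+1\ge3$ documents are $x$, $-x$ and zero vectors, in some order. The learner's ranking does not depend on that order, and one of these indices lies in its top $k$. Put a zero vector at that index. Declare $x$, $-x$ and the copies of $e_0$ relevant, and the rest irrelevant.

The overflow is $1$ and the loss is at least $1/(3k)$. If

$$
|z\cdot Pe_l|\le3/4, \tag{4}
$$

then $|z\cdot x|\ge1/4$, so candidate $z$ has top-$k$ margin $\gamma$. Let $S$ be the set of $z$ that have satisfied (4) in all rounds so far.

**A potential.** For nonempty $S$, define

$$
\Phi(S)=\max_{\theta\in\mathbb R^N}\Big\{\ln\Big(2^{-N}\sum_{z\in S}e^{\theta\cdot z}\Big)-\|\theta\|^2\Big\}.
$$

Since $\cosh a\le e^{a^2/2}$, the expression in braces is at most $-\|\theta\|^2/2$. So the maximum is attained, $\Phi=0$ initially, and any maximizer $\theta$ satisfies

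$$
\|\theta\|^2\le-2\Phi(S). \tag{5}
$$

Fix a maximizer, and let $\nu$ be the distribution on $S$ proportional to $e^{\theta\cdot z}$. Comparing the values at $\theta+y$ and at $\theta$ gives

$$
\mathbb E_\nu\,e^{y\cdot(z-2\theta)}\le e^{\|y\|^2}\qquad\text{for all }y\in\mathbb R^N. \tag{6}
$$

**Choice of $l$.** Suppose $\Phi(S)\ge-N/256$. By (5) and the rank of $P$,

$$
\sum_l(2\theta\cdot Pe_l)^2\le4\|\theta\|^2\le\frac N{32},\qquad\sum_l\|Pe_l\|^2\le K.
$$

Fewer than $N/2$ indices have $|2\theta\cdot Pe_l|>1/4$, and fewer than $N/2$ have $\|Pe_l\|^2>2K/N$. Choose $l$ outside both sets.

A violation of (4) now implies $|(z-2\theta)\cdot Pe_l|>1/2$. Apply (6) with $y=\pm\lambda Pe_l$ and $\lambda=N/(8K)$. By Markov's inequality, the $\nu$-probability of a violation is at most

$$
2\exp\big(-\lambda/2+2\lambda^2K/N\big)=\delta.
$$

So the new set $S'$ of survivors is nonempty. Evaluating its potential at the same $\theta$ gives

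$$
\Phi(S')\ge\Phi(S)+\ln(1-\delta)\ge\Phi(S)-2\delta.
$$

The adversary can therefore play at least $N/(512\delta)$ rounds and still have a consistent candidate. Each round costs at least $1/(3k)$, which proves (3). ∎

Theorems 6 and 9 together answer the question in the title.

**Corollary 10.** *Fix $k\ge1$, $\tau\ge1$ and $m\ge k+\tau+1$, and let $\gamma\to0$. Cumulative loss $O(\gamma^{-2})$ is achievable with width $O(\gamma^{-2})$, and is not achievable with width $o(\gamma^{-2})$. Even loss polynomial in $1/\gamma$ requires width $\Omega(\gamma^{-2}/\log(1/\gamma))$.*

**Role of determinism.** Like the minimax bound of Chaudhuri and Tewari, these lower bounds concern deterministic learners. Here the restriction matters. By Lemma 4, sorting with a member of the fine pool drawn according to its weight has expected cumulative loss at most $2M\ln(2\tau+2)$.

## 7 Related Work

Kar, Narasimhan and Jain (2015) introduced the weak margin condition for precision at $k$. Their perceptrons have mistake bound $4k/\gamma^2$ under stronger conditions, which require either all relevant items or averages over sets of them to be separated from the irrelevant ones. Bhattacharjee and Manwani (2019) define an analogue of the case $k=1$ for partial labels. They too prove a mistake bound only under an averaged condition. Theorem 8 shows that, with general document features, no deterministic single-vector algorithm has a polynomial $\mathrm{NDCG}_k$ loss bound under the weak condition.

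Raman, Subedi and Tewari (2024) characterize online learning with set-valued feedback through combinatorial dimensions. They separate deterministic from randomized learning by declaring only the learner's answer wrong, a device we use in Theorem 7. Pour, Mansouri and Ben-David (2026) study multiple correct answers for general hypothesis classes under several feedback models.

Lemma 4 adapts the splitting technique of Auer and Long (1999), also used by Daniely and Helbertal (2013). That technique bounds the price of bandit feedback with $q$ labels by $O(q\log q)$. Long (2017) proved the logarithm necessary for a class defined over a finite field. For large-margin classifiers, the bounds of Daniely and Helbertal differ by this logarithm. The construction in Theorem 7 has a unique best live document in every round, and reveals only that the pick was wrong. It therefore also gives a deterministic bandit lower bound of $\Omega(q\log q/\gamma^2)$ when $\log q\le\gamma^{-2}$ and each label has its own feature vector. It does not settle their model, in which all labels share one feature vector.

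The counting in Theorem 8 follows the approximate fingerprint method of Angluin (1990). Hanneke, Livni and Moran (2021) show that sparse majorities of hypotheses suffice for nearly optimal online binary classification. Width is a related resource, but it allows arbitrary processing of real-valued scores.

## 8 Conclusion

An oracle that is perfect only for $\mathrm{NDCG}_k$ still guarantees finite cumulative loss, and ties across the cut-off determine how large that loss is. Without such ties, one perceptron is optimal up to a constant factor. With even one tie, every deterministic single-vector algorithm has exponential loss, and order $1/\gamma^2$ rankers are needed to recover Novikoff's rate.

Three gaps remain. Theorems 6 and 7 match when $\log(\tau+2)=O(\gamma^{-2})$, and differ by a factor of order $\gamma^2\log\tau$ beyond that range. We do not claim that Theorem 9 is tight for intermediate widths. Finally, we have determined the required width as a function of the margin, but not its optimal dependence on $m$ and $\tau$.

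## Appendix A. Proof of Lemma 2

**Part (a).** Suppose (1) holds and $\|s-Xw\|_\infty<\gamma/2$. Fix $p\le h$. The $p$ most relevant members of $W$ have grade at least $R_{(p)}$. Under $s$, they strictly outscore every document of grade below $R_{(p)}$. So position $p$ receives a grade at least $R_{(p)}$. The first $h$ grades sum to at most $\sum_{p\le h}R_{(p)}$, so equality holds at each position.

Conversely, suppose every such $s$ makes the first $h$ positions correct. Let $\pi$ sort $Xw$. Then $W=\{\pi(1),\dots,\pi(h)\}$ is ideal. Suppose (1) fails for $i=\pi(p)\in W$ and some $j$. Choose $\eta\in(0,\gamma/2)$ with $2\eta>w\cdot(x_i-x_j)$. Raise the score of $j$ by $\eta$ and lower every other score by $\eta$. Now only $\pi(1),\dots,\pi(p-1)$ can precede $j$. Since $R_j<R_{(p)}$, one of the first $p$ positions is incorrect, a contradiction.

**Part (b).** The claim is trivial if $R=0$. Otherwise consider the truncated SLAM weights

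$$
v_i=\frac{G(R_{(i)})D(i)}{\sum_{a\le k}G(R_{(a)})D(a)},\qquad i\le k.
$$

They are non-increasing and sum to $1$. The correct prefix earns $\sum_{i<p}v_i$. Hence the loss is at most $\sum_{i=p}^kv_i\le(k-p+1)/k$.

**Part (c).** The loss is at least $D(k)/\sum_{i\le k}D(i)$. For $i\le k$ we have $k+1\le(i+1)k/i$ and $\log_2(i+1)\ge1$, so $D(i)/D(k)\le1+\log_2(k/i)$. Therefore

$$
\sum_{i\le k}\frac{D(i)}{D(k)}\le k+\log_2\frac{k^k}{k!}\le k(1+\log_2e)<3k.\qquad∎
$$
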